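\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\efa}{\epsilon_{\mathrm{FA}}}
\newcommand{\emd}{\epsilon_{\mathrm{MD}}}
\newcommand{\eie}{\epsilon_{\mathrm{IE}}}
\newcommand{\Efa}{E_{\mathrm{FA}}}
\newcommand{\Emd}{E_{\mathrm{MD}}}
\newcommand{\lfa}{\ell_{\mathrm{FA}}}
\newcommand{\lmd}{\ell_{\mathrm{MD}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Capacity and Dispersion of Joint Detection and Decoding on the Binary-Input AWGN Channel with Exponentially Small Detection Errors}
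\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver observes a frame that holds either a codeword or noise alone. It must decide which is the case and recover the message, if there is one. For the AWGN channel with a two-point input alphabet, we give nonasymptotic achievability and converse bounds on the number of messages. The converse covers all codes and is single-letter. We then fix the peak SNR $\rho$ and the packet error probability $\epsilon\in(0,1)$, and let the false-alarm and misdetection probabilities decay with positive exponents satisfying $\sqrt{\Efa}+\sqrt{\Emd}<\sqrt{\rho/2}$. We prove that the logarithm of the largest code size is $nC-\sqrt{nV}Q^{-1}(\epsilon)+o(\sqrt n)$, with single-letter formulas for $C$ and $V$. For antipodal inputs, whenever detection forces the rate below the channel capacity, the converse of Lancho, \"Ostman, and Durisi is exponentially loose for every auxiliary distribution. In the same regime, the known achievability bounds for skewed i.i.d.\ inputs, decoder-aided detection, and hybrid preamble and energy detection all give rates strictly below $C$.
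\end{abstract}

\section{Introduction}
In sensor networks and random-access systems many frames are empty, so the receiver has to establish that a packet is there before it can trust its decoder. The two tasks place opposite demands on the codebook. Codewords that lie close together are easy to tell from noise, whereas codewords that lie far apart are easy to tell from each other. The usual finite-blocklength bounds~\cite{PPV} account only for the second demand.

Preambles, skewed input distributions, and detectors that consult the decoder are all ways to balance the two. What is the best balance if no structure is imposed on the code or on the receiver?

\paragraph*{Prior Art}
Performance is measured by the probabilities of false alarm (FA), misdetection (MD), and inclusive error (IE), the last being any failure to deliver a transmitted message. For discrete memoryless channels, Wang \emph{et al.}~\cite{Wang,WCCW} found the best FA exponent when the MD probability need only vanish. When both exponents are positive, \cite{Wang} gives inner and outer bounds. Weinberger and Merhav~\cite{WM14,WM17} derived the optimal receiver for a given code and the exact exponents of random constant-composition codes; see also~\cite{Merhav}. Such ensemble results do not exclude better codes. Second-order results are available for the related model of strong asynchronism~\cite{LT}, which has no separate MD constraint.

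Lancho, \"Ostman, and Durisi~\cite{LOD} proved nonasymptotic achievability and converse bounds for general channels and applied them to the binary-input AWGN channel. Their converse contains a supremum over all $n$-letter input distributions. They therefore evaluated a relaxation that ignores detection, and a version that applies to a single random-coding ensemble. They left open whether their bounds are tight in the error-exponent regime. For the same channel, Oberm\"uller \emph{et al.}~\cite{OCRB} analyzed decoder-aided detection (DAD) and hybrid preamble and energy detection (HyPED). Their converse for general codes bounds the blocklength but not the rate.

\paragraph*{Contributions}
We consider Gaussian noise and any two-point input alphabet. Theorem~\ref{thm:ach} is an achievability bound that needs no common randomness. Theorem~\ref{thm:conv} is a converse for all codes that depends on all three error probabilities and involves no $n$-letter optimization. Our main result, Theorem~\ref{thm:main}, determines the first- and second-order coding rates at every SNR, for a fixed IE probability and positive FA and MD exponents in the interior of the feasible range. For antipodal inputs, Theorem~\ref{thm:comp} shows that, whenever detection costs rate, both the converse of~\cite{LOD} and the achievability bounds evaluated in~\cite{LOD,OCRB} are loose already at first order.

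The new work is in the converse. A fixed-point argument first replaces the detector by a Chernoff bound that holds on a large subcode. We then pass the output through a degrading channel that adapts to the posterior of the next code symbol. We use Ehrhard's inequality~\cite{Ehrhard} in the manner of~\cite{PaV}, a comparison theorem of Gopi, Lee, and Liu~\cite{GLL}, and a convexity argument from~\cite{AC,Chen}. The single-letterization is modeled on the converse for degraded broadcast channels~\cite{Gallager}.

Unlike the bounds of~\cite{LOD}, ours do not apply to general channels. We have not optimized their constants, and we claim no numerical gain at any particular short blocklength.

\paragraph*{Notation}
Logarithms are natural. We write $P[g]$ for $\int g\,\dd P$, $gP$ for the measure with density $g$ with respect to $P$, and $PW$ for the output law of a channel $W$ with input law $P$. In any dimension, $G_{\bx}$ is the Gaussian law with mean $\bx$ and identity covariance, and $L_{\bx}=\dd G_{\bx}/\dd G_0$. The channel $x\mapsto G_x$ is denoted by $G$. The Gaussian tail function is $Q(\cdot)$ and the binary entropy is $H(\cdot)$. Relative entropy is $D(\cdot\|\cdot)$, and $D_\theta(\cdot\|\cdot)$ is the R\'enyi divergence of order $\theta$. Finally, $\beta_\alpha(P,P')$ is the least acceptance probability under $P'$ of a test that accepts with probability at least $\alpha$ under $P$.

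\section{System Model}
A frame consists of $n$ uses of the channel $Y_i=X_i+N_i$, where the $N_i$ are independent standard Gaussian variables. An idle transmitter sends the zero vector. An active one sends one of $M$ equally likely codewords $\bc_1,\dots,\bc_M\in\{a,b\}^n$, where $a\ne b$ and $|b|\le|a|=\sqrt\rho$. The antipodal case $b=-a$ is the one evaluated in~\cite{LOD,OCRB}, and $b=0$ is on--off keying.

The receiver is a partition $\cR_0,\cR_1,\dots,\cR_M$ of $\R^n$. It reports an empty frame on $\cR_0$ and message $m$ on $\cR_m$. For $\efa,\emd,\eie\in(0,1)$, an $(M,n,\efa,\emd,\eie)$-code satisfies
\begin{equation}
G_0[\cR_0^{\mathrm c}]\le\efa,\qquad
\frac1M\sum_{m=1}^M G_{\bc_m}[\cR_0]\le\emd,\qquad
\frac1M\sum_{m=1}^M G_{\bc_m}[\cR_m^{\mathrm c}]\le\eie .
\end{equation}
Let $M^*(n,\efa,\emd,\eie)$ be the largest $M$ for which such a code exists.

\section{Nonasymptotic Bounds}
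\subsection{A Single-Letter Tradeoff}
Let $P_p$ give probability $p$ to $a$ and $1-p$ to $b$. Let $I(p)$ be the mutual information of $G$ under $P_p$, and let $C_0=\max_pI(p)$. For $s>0$ we always write $\theta=1/(1+s)$. Define
\begin{equation}\label{eq:Phi}
\Phi_s(p)=\min_W\Big\{D(P_pW\|G_0)+\frac1s\sum_xP_p(x)D(W_x\|G_x)\Big\},
\end{equation}
where $W$ ranges over channels from $\{a,b\}$ to $\R$. Appendix~\ref{app:prop} shows that
\begin{equation}\label{eq:closed}
s\,\Phi_s(p)=H(p)+\sup_{h\in\R}\{ph-\psi(\theta,h)\},\qquad
\psi(\theta,h)=\frac1\theta\log G_0\big[(e^hL_a+L_b)^\theta\big].
\end{equation}
With $\mu$ ranging over probability laws on $[0,1]$, set
\begin{align}
R_s(\gamma)&=\max\{\mu[I]:\mu[\Phi_s]\ge\gamma\},\label{eq:Rs}\\
C(\Efa,\Emd)&=\sup_{s>0}R_s(\Efa+\Emd/s),\label{eq:C}
\end{align}
where $R_s(\gamma)=0$ if no $\mu$ is feasible. By the Fenchel--Eggleston theorem, two atoms suffice in~\eqref{eq:Rs}. Evaluating $C$ thus takes one-dimensional integrals and an optimization over a fixed number of scalars.

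\subsection{Achievability and Converse}
\begin{thm}\label{thm:ach}
Split the frame into $J$ segments of lengths $n_1,\dots,n_J$, and choose $p_1,\dots,p_J\in[0,1]$ with $n_jp_j$ integer. Suppose that, for some $s>0$,
\begin{equation}\label{eq:achcond}
\sum_{j=1}^Jn_j\Phi_s(p_j)\ge\log\frac1\efa+\frac1s\log\frac1\emd .
\end{equation}
Let $\bx$ have composition $P_{p_j}$ on segment $j$, let $\bY\sim G_{\bx}$, and let
$\imath(\bx;\by)=\sum_i\log\frac{\dd G_{x_i}}{\dd P_{p_{j(i)}}G}(y_i)$, where $j(i)$ is the segment containing $i$. For every $M$ there is a deterministic code that meets the FA and MD constraints and has IE probability at most
\begin{equation}\label{eq:ach}
\emd+\E\big[\min\{1,(M-1)(n+1)^Je^{-\imath(\bx;\bY)}\}\big].
\end{equation}
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:ach}.\end{IEEEproof}

\begin{rem}
The ingredients are standard: constant-composition codes, as in~\cite{Wang,WM14}, and the random-coding union bound~\cite{PPV}. Every codebook in the ensemble meets the detection constraints, so the time sharing among four codes in~\cite[Th.~1]{LOD} is not needed.
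\end{rem}

\begin{thm}\label{thm:conv}
Let $4\emd<\delta<(1-\eie)/3$, and define
\begin{equation}\label{eq:ell}
\zeta=Q^{-1}\Big(\frac{2\emd}{\delta}\Big),\quad
\lmd=\frac{\zeta^2}2,\quad
\lfa=\lmd+\log\frac{\emd}{\efa}-1,\quad
\kappa=1-\sqrt{\eie+3\delta}.
\end{equation}
If $\lfa>0$, every $(M,n,\efa,\emd,\eie)$-code satisfies $\sqrt{\lfa}+\sqrt{\lmd}\le\sqrt{n\rho/2}$ and
\begin{equation}\label{eq:conv}
\log M\le nC\Big(\frac{\lfa}n,\frac{\lmd}n\Big)+\sqrt{8n\rho\log\frac1\kappa}+\log\frac{n\rho}{2\delta\kappa^2}.
\end{equation}
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:conv}.\end{IEEEproof}

\begin{rem}\label{rem:ell}
The quantity $e^{\zeta^2/2}Q(\zeta)$ is of order $1/(1+\zeta)$. For fixed $\delta$, the numbers $\lfa$ and $\lmd$ therefore differ from $\log(1/\efa)$ and $\log(1/\emd)$ by $O(\log(2+\zeta))$.
\end{rem}

\section{Asymptotic Results}
\subsection{Capacity and Dispersion}
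Throughout this section we assume
\begin{equation}\label{eq:range}
\Efa>0,\qquad\Emd>0,\qquad\sqrt{\Efa}+\sqrt{\Emd}<\sqrt{\rho/2},
\end{equation}
and write $C$ for $C(\Efa,\Emd)$. If the last inequality is strictly reversed, Theorem~\ref{thm:conv} shows that no code has these exponents for large $n$. Define
\begin{equation}
v(x,p)=\operatorname{Var}_{Y\sim G_x}\Big[\log\frac{\dd G_x}{\dd P_pG}(Y)\Big],\qquad V(p)=P_p[v(\cdot,p)].
\end{equation}
Let $V_{\min}$ and $V_{\max}$ be the least and greatest values of $\mu[V]$ over the pairs $(s,\mu)$ that attain $C$ in~\eqref{eq:Rs}--\eqref{eq:C}. These values exist, and $C$ and $V_{\min}$ are positive (Appendix~\ref{app:prop}).

\begin{thm}\label{thm:main}
Assume~\eqref{eq:range} and fix $\eie\in(0,1)$. If $\log(1/\efa)=n\Efa+o(\sqrt n)$ and $\log(1/\emd)=n\Emd+o(\sqrt n)$, then
\begin{equation}\label{eq:main}
\log M^*(n,\efa,\emd,\eie)=nC-\sqrt{nV^*}\,Q^{-1}(\eie)+o(\sqrt n),
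\end{equation}
where $V^*=V_{\min}$ if $\eie\le1/2$ and $V^*=V_{\max}$ otherwise.
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:main}.\end{IEEEproof}

In particular, $C$ is the exact tradeoff between the rate and the two detection exponents, and the strong converse holds. The optimizer in~\eqref{eq:C} need not be unique. The optimal code can use a detector that sums per-symbol statistics and never consults the decoder.

\begin{rem}
Common randomness, which~\cite{LOD} allows, does not change~\eqref{eq:main}. By Markov's inequality, a randomized code has a deterministic component with error probabilities at most $n\efa$, $n\emd$, and $\eie/(1-2/n)$. Theorem~\ref{thm:main} applies to that component, and its second-order coefficient is continuous in $\eie$.
\end{rem}

\subsection{Comparison with Earlier Bounds}
Let $b=-a$, $\efa=e^{-n\Efa}$, and $\emd=e^{-n\Emd}$, and fix $\eie$. The converse~\cite[Th.~2]{LOD} states that $M\le\overline M_n(Q_{\bY})$ for every law $Q_{\bY}$, where
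\begin{equation}\label{eq:old}
\overline M_n(Q_{\bY})=\sup_{P_{\bX}}\frac{1-\beta_{1-\efa}(G_0,Q_{\bY})}{\beta_{1-\eie}(P_{\bX\bY},P_{\bX}\times Q_{\bY})}.
\end{equation}
The supremum is over the input laws with $\beta_{1-\emd}(P_{\bY},Q_{\bY})\le1-\beta_{1-\efa}(G_0,Q_{\bY})$.

The earlier achievability bounds lead to three first-order rates. The first and the last follow from Hoeffding's tradeoff between the two exponents of a binary test~\cite{Hoeffding}.
\begin{itemize}
\item The skewed i.i.d.\ inputs of~\cite{LOD} give
$R_{\mathrm{iid}}=\max\{I(p):\Efa+\Emd/s\le D_\theta(P_pG\|G_0)\text{ for some }s>0\}$.
\item The DAD bound~\cite[Th.~2]{OCRB} gives
$R_{\mathrm{DAD}}=\min\{C_0,(\sqrt{\rho/2}-\sqrt{\Emd})^2-\Efa\}$.
\item HyPED~\cite[Sec.~III-C]{OCRB} applies the likelihood-ratio test to a preamble followed by uniform symbols. Its rate $R_{\mathrm{Hy}}$ is~\eqref{eq:C} with $\mu$ supported on $\{1/2,1\}$.
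\end{itemize}

\begin{thm}\label{thm:comp}
Let $b=-a$, assume~\eqref{eq:range}, and suppose that $C<C_0$. Then
\begin{equation}
\max\{R_{\mathrm{iid}},R_{\mathrm{DAD}},R_{\mathrm{Hy}}\}<C<\min\Big\{C_0,\frac\rho2-\Efa\Big\}
\le\liminf_{n\to\infty}\frac1n\log\inf_{Q_{\bY}}\overline M_n(Q_{\bY}).
\end{equation}
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:comp}.\end{IEEEproof}

Since only $p=1/2$ achieves $C_0$, the hypothesis $C<C_0$ holds exactly when $\Efa+\Emd/s>\Phi_s(1/2)$ for all $s>0$.

\section{Conclusion}
For binary inputs in Gaussian noise, we have found the first two terms of the maximum coding rate when the FA and MD probabilities are exponentially small and the IE probability is fixed. Codes with constant composition on a few segments attain both terms. Positive IE exponents, the second-order term for a fixed MD probability, and larger constellations are not covered here. For the last of these, the obstacle is Lemma~\ref{lem:prop}(b), which relies on the input being binary.

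\appendices
\section{Properties of the Single-Letter Tradeoff}\label{app:prop}
Call a function $f$ on $\R$ or $\R^n$ a \emph{score} if it is Lipschitz and $G_0[e^f]=1$. Put
\[
\chi_s(f,\bx)=-\frac1s\log G_{\bx}[e^{-sf}].
\]
This is nonincreasing in $s$ and at most $G_{\bx}[f]$. The Donsker--Varadhan inequality gives $D(P_uW\|G_0)\ge P_uW[f]$ and $W_x[f]+D(W_x\|G_x)/s\ge\chi_s(f,x)$. Hence every score on $\R$ satisfies
\begin{equation}\label{eq:dual}
\Phi_s(u)\ge P_u[\chi_s(f,\cdot)],\qquad u\in[0,1].
\end{equation}
We also note that $I$ is strictly concave, with $I'(p)=D(G_a\|P_pG)-D(G_b\|P_pG)\in[-2\rho,2\rho]$.

\begin{lem}\label{lem:prop}
For $s>0$ and $p\in[0,1]$ there is a convex, $\theta\sqrt\rho$-Lipschitz score $f_p$ on $\R$, with $f_p(y)$ continuous in $(s,p,y)$, that has the following properties. Write $\chi_p(x)=\chi_s(f_p,x)$ and $W^p_x=e^{s(\chi_p(x)-f_p)}G_x$.
\begin{enumerate}
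\item[(a)] $P_pW^p=e^{f_p}G_0$, the channel $W^p$ attains~\eqref{eq:Phi}, $\Phi_s(p)=P_p[\chi_p]$, and~\eqref{eq:closed} holds. Moreover, $\Phi_s(p)$ is continuous in $(s,p)$ and $2\theta\rho$-Lipschitz in $p$.
\item[(b)] There is a Markov kernel $T^p$, measurable in $p$, with $G_xT^p=W_x^p$ for $x\in\{a,b\}$. The function
\[
\Delta(u,p)=D(P_uG\|P_pG)-D(P_uW^p\|P_pW^p)
\]
is nonnegative and continuous in $(s,u,p)$. It is positive when $0<p<1$ and $u\ne p$.
\item[(c)] $\Phi_s(p)\le\theta(\rho/2-I(p))$, and $\Phi_s(1)=\theta\rho/2$.
\item[(d)] $R_s$ is nonincreasing and $(1/\theta)$-Lipschitz on $\R$, and concave on $(-\infty,\theta\rho/2]$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
(a) For $w\in[0,1]$ let
\[
\bar L_w=wL_a+(1-w)L_b,\qquad \Lambda_w=G_0[\bar L_w^\theta],\qquad
\pi(w)=wG_0[L_a\bar L_w^{\theta-1}]/\Lambda_w .
\]
By dominated convergence $\pi$ is continuous in $(s,w)$, with $\pi(0)=0$ and $\pi(1)=1$. If $e^h=w/(1-w)$, then $\pi(w)=\partial_h\psi(\theta,h)$. Also $\partial_h^2\psi=\E[\sigma(1-\sigma)]+\theta\operatorname{Var}[\sigma]>0$, where $\sigma=wL_a/\bar L_w$ and the moments are taken under $\bar L_w^\theta G_0/\Lambda_w$. So $\pi$ is strictly increasing, and $w=\pi^{-1}(p)$ is continuous in $(s,p)$. With this $w$, take
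\[
f_p=\theta\log\bar L_w-\log\Lambda_w .
\]
This is a convex, $\theta\sqrt\rho$-Lipschitz score, and it is not affine when $0<p<1$.

Since $s\theta=1-\theta$, the $G_0$-density of $W_x^p$ is $L_x\bar L_w^{\theta-1}/G_0[L_x\bar L_w^{\theta-1}]$. As $\pi(w)=p$, the density of $P_pW^p$ is $\bar L_w^\theta/\Lambda_w=e^{f_p}$. The objective in~\eqref{eq:Phi} at $W^p$ therefore equals $P_p[\chi_p]$, which is the minimum by~\eqref{eq:dual}. Continuity follows. For $0<p<1$,
\[
e^{-s\chi_p(a)}=\Lambda_w^{1+s}\frac pw,\qquad e^{-s\chi_p(b)}=\Lambda_w^{1+s}\frac{1-p}{1-w}.
\]
This gives $s\Phi_s(p)=H(p)+ph-\psi(\theta,h)$ at the point where $\partial_h\psi=p$, which is~\eqref{eq:closed}. When $P_p$ is a point mass at $x$, both sides of~\eqref{eq:closed} equal $s\theta x^2/2$. Finally, $\Phi_s(u)=\max_pP_u[\chi_p]$ and $|\chi_p(a)-\chi_p(b)|\le\theta\sqrt\rho\,|a-b|\le2\theta\rho$, which gives the Lipschitz bound.

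(b) We use~\cite[Th.~4.1]{GLL}: if $P$ and $P'$ have densities $e^{-F}$ and $e^{-F'}$, where $F$ and $F'$ are $1$-strongly convex and $F-F'$ is $r$-Lipschitz, then $\beta_\alpha(P,P')\ge\beta_\alpha(G_0,G_r)$ for all $\alpha$. Since $f_p$ is convex, this applies to $(W_a^p,W_b^p)$ with $r=|a-b|$. Thus $\beta_\alpha(W_a^p,W_b^p)\ge\beta_\alpha(G_a,G_b)$ for all $\alpha$. By Blackwell's theorem for two hypotheses~\cite{Blackwell}, this is equivalent to the existence of $T^p$.

For measurability, identify $T^p$ with a coupling $\lambda$ of $G_b$ and $W_b^p$ such that $(L_a/L_b)(y)\lambda(\dd y,\dd z)$ has second marginal $W_a^p$. The set of such pairs $(p,\lambda)$ is weakly compact, because the marginals are tight and the first one is fixed. It therefore has a Borel selection, which we disintegrate.

Nonnegativity of $\Delta$ is the data-processing inequality, and continuity follows from dominated convergence. Suppose that $\Delta(u,p)=0$ with $0<p<1$ and $u\ne p$. Let $Y\sim P_pG$ and $Z\sim T^p(\cdot|Y)$. Equality in Jensen's inequality forces
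\[
\frac{\dd P_uG}{\dd P_pG}(Y)=\frac{\dd P_uW^p}{\dd P_pW^p}(Z)\quad\text{almost surely}.
\]
The two sides are the same strictly monotone function of $(\dd G_a/\dd G_b)(Y)$ and $(\dd W^p_a/\dd W^p_b)(Z)$, respectively. These are constant multiples of $e^{(a-b)Y}$ and $e^{(a-b)Z}$, so $Z-Y$ is constant. Then $W_a^p$ is a translate of $G_a$ and $f_p$ is affine, a contradiction.

(c) The function $F(h,y)=\log(e^hL_a(y)+L_b(y))$ is jointly convex and Lipschitz. The Bou\'e--Dupuis formula, in the form given in~\cite[Lem.~1]{Chen}, states that
\[
\psi(\theta,h)=\sup_u\E\Big[F\Big(h,B_1+\theta\int_0^1u_t\,\dd t\Big)-\frac\theta2\int_0^1u_t^2\,\dd t\Big],
\]
where $B$ is a Brownian motion and $u$ is progressively measurable and square integrable. As in~\cite{AC,Chen}, it follows that $\psi$ is jointly convex. Hence $\inf_h\{\psi(\theta,h)-ph\}$ is convex in $\theta$, and the expression for $s\Phi_s(p)$ in~\eqref{eq:closed} is concave in $\theta\in(0,1]$. It vanishes at $\theta=1$. Dividing by $1-\theta$ shows that $\Phi_s(p)/\theta$ is nondecreasing in $\theta$. The choice $W=G$ gives $\Phi_s(p)\le D(P_pG\|G_0)\le\rho/2-I(p)$ for every $s$. Letting $\theta\to1$ proves the inequality. The value at $p=1$ was found in (a).

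(d) By (c), the constraint in~\eqref{eq:Rs} is feasible exactly when $\gamma\le\theta\rho/2$. Monotonicity and concavity are then immediate. Let $\mu_t$ be the mixture of $\mu$, with weight $1-t$, and the point mass at $p=1$, with weight $t$. By (c),
\begin{equation}\label{eq:mix}
\mu_t[\Phi_s]\ge\mu[\Phi_s]+t\theta\mu[I],\qquad\mu_t[I]=\mu[I]-t\mu[I].
\end{equation}
Hence $R_s(\gamma+\eta)\ge R_s(\gamma)-\eta/\theta$ for $0\le\eta\le\theta R_s(\gamma)$. For larger $\eta$ this inequality is trivial.
\end{IEEEproof}

A value of $s$ is feasible in~\eqref{eq:C} exactly when $(1+s)(\Efa+\Emd/s)\le\rho/2$. The minimum of the left side over $s$ is $(\sqrt{\Efa}+\sqrt{\Emd})^2$. Under~\eqref{eq:range}, the feasible pairs $(s,\mu)$ therefore form a nonempty compact set, and so do the optimal pairs. At the minimizing $s$, the point mass at $p=1$ satisfies the constraint strictly, so a small mass can be moved to $p=1/2$. Together with (c), this gives
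\begin{equation}\label{eq:Cbounds}
0<C\le\rho/2-\big(\sqrt{\Efa}+\sqrt{\Emd}\big)^2 .
\end{equation}
Every optimal $\mu$ thus charges $(0,1)$, where $V>0$. Hence $V_{\min}>0$.

\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}
Let $f(\by)=\sum_if_{p_{j(i)}}(y_i)$, which is a score. The receiver reports an empty frame if $f(\by)<\log(1/\efa)$, and otherwise decodes by maximum likelihood. Markov's inequality gives the FA constraint. By Lemma~\ref{lem:prop}(a), every word $\bx$ with the prescribed compositions has $\chi_s(f,\bx)=\sum_jn_j\Phi_s(p_j)$. By the Chernoff bound and~\eqref{eq:achcond}, its MD probability is at most $\efa^{-s}e^{-s\chi_s(f,\bx)}\le\emd$.

Draw the codewords independently and uniformly from these words. Their law is at most $(n+1)^J\prod_iP_{p_{j(i)}}$. So a competing codeword $\bar\bX$ satisfies $\Pr[\imath(\bar\bX;\by)\ge t]\le(n+1)^Je^{-t}$ for all $\by$ and $t$. Maximum-likelihood decoding maximizes $\imath$, and the law of $\imath(\bx;\bY)$ is the same for all admissible $\bx$. By the union bound, the average IE probability is at most~\eqref{eq:ach}, and some codebook does at least as well.

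\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
\subsection{From an Arbitrary Detector to a Chernoff Bound}
The first lemma shows that the Chernoff bound for the lower tail of a convex function loses no more than it does for a linear one.

\begin{lem}\label{lem:ehr}
Let $f$ be convex and Lipschitz on $\R^n$, let $s>0$, and let $W$ be the law proportional to $e^{-sf}G_{\bx}$. If $D(W\|G_{\bx})=r^2/2$ with $r\ge0$, then $G_{\bx}[f\le W[f]]\ge Q(r)$.
\end{lem}
\begin{IEEEproof}
Ehrhard's inequality~\cite{Ehrhard} states that $A\mapsto-Q^{-1}(G_{\bx}[A])$ is concave under Minkowski combinations of convex sets. Applied to the sublevel sets of $f$, it shows that the nondecreasing function
\[
q(u)=\inf\{t:G_{\bx}[f\le t]\ge Q(-u)\}
\]
is convex. Under $G_{\bx}$, $f$ has the law of $q(N)$ with $N$ standard Gaussian. Under $W$ it has the law of $q(N')$, where the law of $N'$ is proportional to $e^{-sq}G_0$ and has divergence $r^2/2$ from $G_0$. That divergence is at least $(\E N')^2/2$, so $\E N'\ge-r$. By Jensen's inequality, $W[f]\ge q(\E N')\ge q(-r)$. Finally, $G_{\bx}[f\le q(-r)]\ge Q(r)$.
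\end{IEEEproof}

\begin{lem}\label{lem:fix}
Let $\{\bc_m\}_{m\in\cM}$ be finitely many points of $\R^n$ and let $\ell>0$. There are a convex score $f$ and numbers $s_m\in(0,\ell]$ such that the laws $W_m\propto e^{-s_mf}G_{\bc_m}$ satisfy
\[
\frac1{|\cM|}\sum_mW_m=e^fG_0,\qquad D(W_m\|G_{\bc_m})\le\ell,
\]
with equality in the last relation whenever $s_m<\ell$.
\end{lem}
\begin{IEEEproof}
Given a probability vector $(w_m)$ and numbers $s_m\in[0,\ell]$, let $g(\by)$ be the unique solution $t$ of
\begin{equation}\label{eq:implicit}
\sum_mw_mL_{\bc_m}(\by)e^{-(1+s_m)t}=1 .
\end{equation}
The left side is convex in $(\by,t)$ and decreasing in $t$. The epigraph of $g$ is one of its sublevel sets, so $g$ is convex. Implicit differentiation gives $\|\nabla g\|\le\max_m\|\bc_m\|$. Also $|g|\le\max_m|\log L_{\bc_m}|$, and $g(\by)$ is continuous in the parameters.

Put $\Lambda_m=G_{\bc_m}[e^{-s_mg}]$, $W_m=e^{-s_mg}G_{\bc_m}/\Lambda_m$, and $D_m=D(W_m\|G_{\bc_m})$. By dominated convergence, the map
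\[
w_m\mapsto\frac{\Lambda_m^{-1}}{\sum_k\Lambda_k^{-1}},\qquad
s_m\mapsto\min\{\ell,\max\{0,s_m+\ell-D_m\}\}
\]
is continuous on a compact convex set. Take a fixed point, which exists by Brouwer's theorem. There $s_m\ne0$, because $s_m=0$ gives $D_m=0$ and is mapped to $\ell$. If $s_m<\ell$, then $D_m=\ell$. If $s_m=\ell$, then $D_m\le\ell$. Since $w_m\propto\Lambda_m^{-1}$, \eqref{eq:implicit} gives $\sum_mW_m\propto e^gG_0$. Take $f=g-\log G_0[e^g]$.
\end{IEEEproof}

\begin{lem}\label{lem:sub}
Under the hypotheses of Theorem~\ref{thm:conv}, there are a score $f$, a number $s>0$, and a set $\cB$ of at least $2\delta M/(n\rho)$ messages such that
\begin{equation}\label{eq:chern}
\chi_s(f,\bc_m)\ge n\gamma\quad\text{for all }m\in\cB,\qquad\text{where }n\gamma=\lfa+\lmd/s,
\end{equation}
and the average of $G_{\bc_m}[\cR_m]$ over $\cB$ is at least $1-\eie-3\delta$.
\end{lem}
\begin{IEEEproof}
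Let $\cM$ consist of the messages with $G_{\bc_m}[\cR_0]\le\emd/\delta=Q(\zeta)/2$. This excludes at most $\delta M$ messages. Apply Lemma~\ref{lem:fix} to $\cM$ with $\ell=\lmd$. Write $\tau_m=W_m[f]$ and $D(W_m\|G_{\bc_m})=\zeta_m^2/2$, so that $0\le\zeta_m\le\zeta$. Then
\begin{equation}\label{eq:tilt}
\log\frac{\dd W_m}{\dd G_{\bc_m}}=\frac{\zeta_m^2}2-s_m(f-\tau_m),\qquad
\chi_{s_m}(f,\bc_m)=\tau_m+\frac{\zeta_m^2}{2s_m}.
\end{equation}
Restrict the integral below to $\{f\le\tau_m\}$ and use Lemma~\ref{lem:ehr}:
\[
\int_{\cR_0^{\mathrm c}}e^{-f}\dd W_m
\ge e^{-\tau_m+\zeta_m^2/2}\Big(Q(\zeta_m)-\frac{Q(\zeta)}2\Big)
\ge e^{-\tau_m+\zeta_m^2/2}\,\frac{Q(\zeta_m)}2
\ge e^{-\tau_m+\lmd}\,\frac{\emd}\delta .
\]
The last step holds because $e^{r^2/2}Q(r)$ decreases in $r$. The average of the left side over $\cM$ is $G_0[\cR_0^{\mathrm c}]\le\efa$. So the average of $e^{-\tau_m}$ is at most $\delta e^{-\lfa-1}$. After discarding at most $\delta M$ further messages, we have $\tau_m\ge\lfa+1$.

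For a remaining message, let $k_m=\lceil\lmd/s_m\rceil$. If $s_m<\lmd$, then $\zeta_m^2/2=\lmd$. If $s_m=\lmd$, then $k_m=1$. In both cases~\eqref{eq:tilt} gives $\chi_{s_m}(f,\bc_m)\ge\lfa+k_m$. Since $\lmd/k_m\le s_m$, the inequality in~\eqref{eq:chern} holds for this message with $s=\lmd/k_m$. Moreover,
\[
1\le k_m\le G_{\bc_m}[f]\le D(G_{\bc_m}\|G_0)\le n\rho/2 .
\]
Group the messages by the value of $k_m$, and discard the groups with fewer than $2\delta M/(n\rho)$ members. At most $3\delta M$ messages have now been discarded in total. The sum of $G_{\bc_m}[\cR_m]$ over the others is at least $(1-\eie-3\delta)M$, so one of the remaining groups can serve as $\cB$.
\end{IEEEproof}

\subsection{An Adaptively Degraded Output}
Let $\cB$ be any nonempty set of messages satisfying~\eqref{eq:chern}. Let $\bX$ be the codeword of a uniform message in $\cB$, and let $\bY$ be the channel output. Define recursively
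\begin{equation}\label{eq:Z}
p_i=\Pr[X_i=a\mid Z^{i-1}],\qquad Z_i\sim T^{p_i}(\cdot|Y_i),\qquad i=1,\dots,n,
\end{equation}
using fresh randomness at each step. Put
\[
S_i=(Y_{i+1},\dots,Y_n),\qquad p_i'=\Pr[X_i=a\mid Z^{i-1},S_i],\qquad\Xi=\sum_i\chi_{p_i}(X_i).
\]

\begin{lem}\label{lem:single}
We have
\begin{gather}
\E\big[e^{(1-\theta)(n\gamma-\Xi)}\big]\le1,\label{eq:Xi}\\
I(\bX;\bY)+\sum_i\E[\Delta(p_i',p_i)]=\sum_i\E[I(p_i)]\le nR_s(\gamma),\label{eq:single}\\
(1+s)(\lfa+\lmd/s)\le n\rho/2.\label{eq:feas}
\end{gather}
\end{lem}
\begin{IEEEproof}
Given $(\bX,Z^{i-1})$, the law of $Z_i$ is $W^{p_i}_{X_i}$. Given $Z^{i-1}$ alone, it is $e^{f_{p_i}}G_0$. With $\tilde f=\sum_if_{p_i}(Z_i)$, it follows that
\[
\log\frac{\dd P_{\bZ}}{\dd G_0}=\tilde f,\qquad\log\frac{\dd P_{\bZ|\bX}}{\dd G_{\bX}}=s(\Xi-\tilde f).
\]
Let $A=f(\bZ)-\tilde f$ and $A'=sn\gamma-sf(\bZ)-s(\Xi-\tilde f)$. Then $\E e^A=1$ because $f$ is a score, and $\E e^{A'}\le1$ by~\eqref{eq:chern}. Since $(1-\theta)A+\theta A'=(1-\theta)(n\gamma-\Xi)$, H\"older's inequality gives~\eqref{eq:Xi}.

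By Jensen's inequality and Lemma~\ref{lem:prop}(a), $n\gamma\le\E\,\Xi=\sum_i\E[\Phi_s(p_i)]$. The average of the laws of the $p_i$ is thus feasible in~\eqref{eq:Rs}. This gives the inequality in~\eqref{eq:single} and, with Lemma~\ref{lem:prop}(c), also~\eqref{eq:feas}.

For the equality, let $\Gamma_i=I(\bX;Y_i,S_i|Z^{i-1})$ and $\Gamma_{n+1}=0$. Given $\bX$, the vector $S_i$ is independent of $(Y_i,Z^i)$. Hence
\begin{align*}
\Gamma_i&=\E[I(p_i)]+I(\bX;S_i|Z^{i-1})-I(Y_i;S_i|Z^{i-1}),\\
\Gamma_{i+1}&=I(\bX;S_i|Z^{i-1})-I(Z_i;S_i|Z^{i-1}).
\end{align*}
Given $(Z^{i-1},S_i)$, the laws of $Y_i$ and $Z_i$ are $P_{p_i'}G$ and $P_{p_i'}W^{p_i}$. So $\Gamma_i-\Gamma_{i+1}=\E[I(p_i)-\Delta(p_i',p_i)]$. Sum over $i$ and use $\Gamma_1=I(\bX;\bY)$.
\end{IEEEproof}

\subsection{From Mutual Information to Code Size}
The following form of Fano's inequality uses the concentration method of~\cite{PV}.

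\begin{lem}\label{lem:fano}
If $G_{\bc_m}[\cR_m]\ge\eta>0$ for all $m\in\cB$, then
\[
\log|\cB|\le I(\bX;\bY)+\sqrt{8n\rho\log(1/\eta)}+\log(1/\eta).
\]
\end{lem}
\begin{IEEEproof}
The gradient of $\jmath_m=\log(\dd G_{\bc_m}/\dd P_{\bY})$ is $\bc_m-\E[\bX|\bY=\by]$, whose norm is at most $2\sqrt{n\rho}$. Under $G_{\bc_m}$, therefore, $\jmath_m$ is sub-Gaussian with variance parameter $4n\rho$ and mean $d_m=D(G_{\bc_m}\|P_{\bY})$. Its conditional mean on $\cR_m$ is then at most $d_m+r$, where $r=\sqrt{8n\rho\log(1/\eta)}$. Jensen's inequality gives $P_{\bY}[\cR_m]\ge\eta e^{-d_m-r}$. These probabilities sum to at most one, and the $d_m$ average to $I(\bX;\bY)$. A second use of Jensen's inequality completes the proof.
\end{IEEEproof}

To prove Theorem~\ref{thm:conv}, take $\cB$ from Lemma~\ref{lem:sub} and keep the messages with $G_{\bc_m}[\cR_m]\ge\kappa$. By Markov's inequality they form at least a fraction $\kappa$ of $\cB$. Lemmas~\ref{lem:single} and~\ref{lem:fano}, applied to this set, give~\eqref{eq:conv}, since $R_s(\gamma)\le C(\lfa/n,\lmd/n)$. The other claim follows from~\eqref{eq:feas} by minimizing its left side over $s$.

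\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{Achievability}
Take an optimal pair $(s,\mu)$ with $\mu[V]=V^*$. By Carath\'eodory's theorem we may assume that $\mu$ has at most four atoms. Replace $\mu$ by $\mu_t$ as in~\eqref{eq:mix}, which raises $n\mu[\Phi_s]$ by at least $nt\theta C$. Assign to each atom a segment of proportional length, and round the lengths and compositions. Since $I$ and $\Phi_s$ are Lipschitz, rounding changes the corresponding sums by $O(1)$. Thus~\eqref{eq:achcond} holds for some $t=o(n^{-1/2})$.

Now $\imath(\bx;\bY)$ is a sum of independent, uniformly sub-Gaussian terms, with mean $nC+o(\sqrt n)$ and variance $nV^*+o(n)$. If $\log M=nC+c\sqrt n+O(1)$, the central limit theorem shows that~\eqref{eq:ach} tends to $Q(-c/\sqrt{V^*})$. This is below $\eie$ for every $c<-\sqrt{V^*}Q^{-1}(\eie)$.

\subsection{Converse}
Suppose that codes with $\log M\ge nC+c\sqrt n$ exist along a subsequence, for some $c\in\R$. We show that $c\le-\sqrt{V^*}Q^{-1}(\eie)$. Below, $o_P(1)$ denotes a term that tends to zero in probability.

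\emph{Step 1: a nearly optimal subcode.}
Fix $0<\delta<(1-\eie)/4$. By Remark~\ref{rem:ell}, $\lfa=n\Efa+o(\sqrt n)$ and $\lmd=n\Emd+o(\sqrt n)$, so Lemma~\ref{lem:sub} applies for large $n$. Remove from $\cB$ the messages with $G_{\bc_m}[\cR_m]<\delta$. At least a fraction $1-\eie-4\delta$ remains, and the average success probability does not decrease. We keep the name $\cB$, so that $\log|\cB|\ge nC+c\sqrt n-O(\log n)$, and construct~\eqref{eq:Z} for this set.

The parameters $s$ and $\gamma$ depend on $n$. By~\eqref{eq:feas}, $s$ stays in a compact subset of $(0,\infty)$. Hence $\gamma=\Efa+\Emd/s+o(n^{-1/2})$, and Lemma~\ref{lem:prop}(d) gives
\begin{equation}\label{eq:RsC}
R_s(\gamma)\le C+o(n^{-1/2}).
\end{equation}
Lemma~\ref{lem:fano} gives $I(\bX;\bY)\ge nC-O(\sqrt n)$. Comparing with~\eqref{eq:single}, we get
\begin{equation}\label{eq:tight}
\frac1n\sum_i\E[I(p_i)]\to C,\qquad\frac1n\sum_i\E[\Delta(p_i',p_i)]\to0 .
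\end{equation}

\emph{Step 2: reduction to a martingale.}
By Lemma~\ref{lem:prop}(d), $R_s$ has a supporting line at $\gamma$ with slope $-\nu$, where $0\le\nu\le1+s$. Since $I(u)\le R_s(\Phi_s(u))$,
\begin{equation}\label{eq:support}
I(u)+\nu(\Phi_s(u)-\gamma)\le R_s(\gamma)\qquad\text{for all }u\in[0,1].
\end{equation}
Let $\hat u(p)$ be the unique maximizer of $u\mapsto I(u)+\nu P_u[\chi_p]$. It is continuous in $(s,\nu,p)$. By~\eqref{eq:dual} and~\eqref{eq:support}, the maximum is at most $R_s(\gamma)+\nu\gamma$. The derivative at $\hat u(p)$ toward either point mass is nonpositive, so
\begin{equation}\label{eq:kkt}
D(G_x\|P_{\hat u(p)}G)+\nu\chi_p(x)\le R_s(\gamma)+\nu\gamma,\qquad x\in\{a,b\}.
\end{equation}
Define
\[
\imath_i=\log\frac{\dd G_{X_i}}{\dd P_{\hat u(p_i)}G}(Y_i),\qquad
\xi_i=\imath_i-D(G_{X_i}\|P_{\hat u(p_i)}G).
\]
Summing~\eqref{eq:kkt} gives $\sum_i\imath_i\le nR_s(\gamma)+\nu(n\gamma-\Xi)+\sum_i\xi_i$. By~\eqref{eq:Xi}, $n\gamma-\Xi\le\log n$ with probability tending to one.

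Consider a second law for the message and $(\bY,\bZ)$. Under it, $Y_i$ is drawn from $P_{\hat u(p_i)}G$ regardless of the message, and $Z_i$ from $T^{p_i}(\cdot|Y_i)$, with $p_i$ the same function of $Z^{i-1}$ as before. The decoder then succeeds with probability at most $1/|\cB|$. The log-likelihood ratio of the true law to this one is $\sum_i\imath_i$. Under the true law, the probability of success together with $\sum_i\imath_i\le\log(|\cB|/n)$ is therefore at most $1/n$. With~\eqref{eq:RsC}, we obtain
\begin{equation}\label{eq:mart}
1-\eie-3\delta\le\Pr\Big[\sum_i\xi_i\ge c\sqrt n-o(\sqrt n)\Big]+o(1).
\end{equation}
Given $\bX$, the $\xi_i$ are martingale differences for the filtration generated by $(Y^i,Z^i)$. Their average conditional variance is
\[
\bar v=\frac1n\sum_iv(X_i,\hat u(p_i)).
\]
Pass to a further subsequence along which $(s,\nu)\to(s_\infty,\nu_\infty)$, and put $\gamma_\infty=\Efa+\Emd/s_\infty$.

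\emph{Step 3: $\bar v$ approaches $[V_{\min},V_{\max}]$.}
For uniformly bounded functions $g$, which may depend on $n$, we claim that
\begin{equation}\label{eq:avg}
\frac1n\sum_i\big(g(X_i,p_i)-P_{p_i}[g(\cdot,p_i)]\big)=o_P(1).
\end{equation}
Let $m_x(p)$ be the mean of $W_x^p$. Since $\dd W_a^p/\dd W_b^p$ is strictly monotone, $m_a(p)\ne m_b(p)$. By compactness the difference is bounded away from zero. The variables
\[
U_i=\frac{Z_i-m_b(p_i)}{m_a(p_i)-m_b(p_i)}
\]
thus have bounded second moments. They satisfy $\E[U_i|\bX,Z^{i-1}]=\mathbf 1\{X_i=a\}$ and $\E[U_i|Z^{i-1}]=p_i$. With $g_i=g(a,p_i)-g(b,p_i)$, the sum in~\eqref{eq:avg} equals
\[
\sum_ig_i(\mathbf 1\{X_i=a\}-U_i)+\sum_ig_i(U_i-p_i).
\]
Each of these sums is a martingale in its own filtration, with variance $O(n)$. This proves~\eqref{eq:avg}.

Let $\hat\mu$ be the empirical law of $p_1,\dots,p_n$. Taking $g(x,p)=\chi_p(x)$ gives $\hat\mu[\Phi_s]=\Xi/n+o_P(1)\ge\gamma-o_P(1)$. By Lemma~\ref{lem:prop}(d) and~\eqref{eq:RsC}, $\hat\mu[I]\le C+o_P(1)$. This variable is bounded, and its mean tends to $C$ by~\eqref{eq:tight}. So $\hat\mu[I]=C+o_P(1)$. By weak compactness, $\hat\mu$ approaches in probability the set of laws $\mu$ for which $(s_\infty,\mu)$ is optimal.

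In the limit, \eqref{eq:support} gives $I(u)+\nu_\infty(\Phi_{s_\infty}(u)-\gamma_\infty)\le C$ for all $u$. Integrating shows that an optimal $\mu$ is supported on points $p$ where equality holds. At such a point, $u=p$ attains the upper bound $C+\nu_\infty\gamma_\infty$ on $I(u)+\nu_\infty P_u[\chi_p]$, so $\hat u(p)=p$ for the limiting parameters. Applying~\eqref{eq:avg} to $g(x,p)=v(x,\hat u(p))$ and using continuity, we conclude that
\begin{equation}\label{eq:vrange}
V_{\min}-o_P(1)\le\bar v\le V_{\max}+o_P(1).
\end{equation}

\emph{Step 4: the codeword determines $\bar v$.}
If $V_{\min}<V_{\max}$, we must still exclude that the variance adapts to the noise. Let $K$ be an independent uniform index in $\{1,\dots,n\}$, and fix $\eta>0$. By Lemma~\ref{lem:prop}(b) and compactness, $\Delta(u,p)$ is bounded away from zero when $p\in[\eta,1-\eta]$ and $|u-p|\ge\eta$. When $p_i\notin[\eta,1-\eta]$, we have $\E[|p_i'-p_i|\mid Z^{i-1}]\le2\eta$, because $\E[p_i'|Z^{i-1}]=p_i$. As $\eta$ is arbitrary, \eqref{eq:tight} implies $p_K'-p_K=o_P(1)$.

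Let $p_i''=\Pr[X_i=a|S_i]$. The function $d(u,p)=D(P_uG\|P_pG)$ is continuous on $[0,1]^2$ and vanishes exactly on the diagonal. The Csisz\'ar sum identity~\cite{CK} and data processing give
\[
\sum_i\E[d(p_i',p_i'')]=\sum_iI(Z^{i-1};Y_i|S_i)=\sum_iI(S_i;Z_i|Z^{i-1})\le\sum_i\E[d(p_i',p_i)]=o(n).
\]
Hence $p_K'-p_K''=o_P(1)$, and so $p_K-p_K''=o_P(1)$. Given $\bX$, the variables $p_i$ and $p_i''$ are independent. Therefore
\[
\frac1n\sum_i\E\big[(p_i-\E[p_i|\bX])^2\big]\le\frac1n\sum_i\E\big[(p_i-p_i'')^2\big]\to0 .
\]
By uniform continuity, replacing each $p_i$ by $\E[p_i|\bX]$ changes $\bar v$ by $o_P(1)$. In view of~\eqref{eq:vrange}, there are functions $v_n$ with values in $[V_{\min},V_{\max}]$ such that $\bar v=v_n(\bX)+o_P(1)$.

\emph{Step 5: the central limit theorem.}
By Markov's inequality, there are sets of codewords, with probability tending to one, on which $\E[|\bar v-v_n(\bX)|\mid\bX]\to0$ uniformly. Take any sequence of codewords from these sets, and any subsequence along which $v_n$ converges to some $v_\infty$. Given the codeword and the past, $\xi_i$ is a centered $2\sqrt\rho$-Lipschitz function of $N_i$, so the conditional Lindeberg condition holds. The average conditional variance converges in probability to the constant $v_\infty$. Under these two conditions, the martingale central limit theorem~\cite[Cor.~3.1]{HH} shows that $n^{-1/2}\sum_i\xi_i$ converges in law to $\mathcal N(0,v_\infty)$. Thus~\eqref{eq:mart} yields
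\[
1-\eie-3\delta\le\max_{V_{\min}\le v\le V_{\max}}Q(c/\sqrt v).
\]
Letting $\delta\to0$ gives $c\le\max_v\{-\sqrt v\,Q^{-1}(\eie)\}=-\sqrt{V^*}Q^{-1}(\eie)$.

\section{Proof of Theorem~\ref{thm:comp}}\label{app:comp}
By symmetry we may take $p\in[1/2,1]$, where $I$ is strictly decreasing. The inequality $C<\min\{C_0,\rho/2-\Efa\}$ follows from the hypothesis and~\eqref{eq:Cbounds}.

\emph{The converse~\eqref{eq:old}.}
Let $0<R<\min\{C_0,\rho/2-\Efa\}$, and take codes with $M=\lceil e^{nR}\rceil$ and vanishing maximal decoding error. Report an empty frame unless the decoded word has inner product at least $(1-\eta)n\rho$ with $\by$. For small $\eta>0$ and large $n$, the FA probability is at most $Me^{-n(1-\eta)^2\rho/2}\le\efa$, and $G_{\bc_m}[\cR_m]\ge1-\eie$ for all $m$. For any $Q_{\bY}$, some $m$ then satisfies
\[
\beta_{1-\eie}(G_{\bc_m},Q_{\bY})\le Q_{\bY}[\cR_m]\le\frac{Q_{\bY}[\cR_0^{\mathrm c}]}M\le\frac{1-\beta_{1-\efa}(G_0,Q_{\bY})}M .
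\]
By~\eqref{eq:range}, the matched filter for the single word $\bc_m$ has an acceptance region $\mathcal D$ with $G_0[\mathcal D]\le\efa$ and $G_{\bc_m}[\mathcal D]\ge1-\emd$. Hence
\[
\beta_{1-\emd}(G_{\bc_m},Q_{\bY})\le Q_{\bY}[\mathcal D]\le1-\beta_{1-\efa}(G_0,Q_{\bY}).
\]
The point mass at $\bc_m$ is therefore admissible in~\eqref{eq:old}, and $\overline M_n(Q_{\bY})\ge e^{nR}$.

\emph{Skewed i.i.d.\ inputs.}
Choosing $h=h_0=\log(p/(1-p))$ in~\eqref{eq:closed} gives $\Phi_s(p)\ge D_\theta(P_pG\|G_0)$, so $R_{\mathrm{iid}}\le C<C_0$. We may assume $R_{\mathrm{iid}}>0$, so that it is attained at some $s$ and $p\in(1/2,1)$. With $U\sim\mathcal N(h_0/2,\rho)$,
\[
2\,\partial_h\psi(\theta,h_0)-1=\frac{\E[\cosh^\theta(U)\tanh U]}{\E[\cosh^\theta(U)]}.
\]
The derivative of the right side in $\theta$ is the covariance of $\log\cosh U$ and $\tanh U$ under the tilted law. It is positive, because $\log\cosh u$ and $\E[\tanh U\mid|U|=u]=\tanh(u)\tanh(h_0u/(2\rho))$ both increase strictly in $u>0$. At $\theta=1$ the ratio equals $2p-1$. Thus $\partial_h\psi(\theta,h_0)<p$, so $h_0$ is not the maximizer in~\eqref{eq:closed}, and $\Phi_s(p)>\Efa+\Emd/s$. A slightly smaller $p$ remains feasible and has a larger $I(p)$.

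\emph{Decoder-aided detection.}
For $x=\pm a$ and any law $W_x$,
\[
D(W_x\|G_0)+\frac1sD(W_x\|G_x)=\frac{\theta\rho}2+\Big(1+\frac1s\Big)D(W_x\|G_{\theta x})\ge\frac{\theta\rho}2 .
\]
Also, $D(P_pW\|G_0)$ is the average of $D(W_x\|G_0)$ minus the mutual information of $W$. For $W=W^p$ and $0<p<1$, that mutual information is $I(p)-p\Delta(1,p)-(1-p)\Delta(0,p)<I(p)$. Hence $\Phi_s(p)>\theta\rho/2-I(p)$.

Let $R=R_{\mathrm{DAD}}$, which is positive by~\eqref{eq:range}. Choose $p$ with $I(p)=R$, and take $s=\sqrt{\Emd/(R+\Efa)}$. Then $(1+s)(R+\Efa+\Emd/s)\le\rho/2$, so $\Phi_s(p)>\Efa+\Emd/s$. Since $C<C_0$, we must have $p>1/2$, and again $p$ can be decreased.

\emph{Hybrid detection.}
By symmetry, $s\Phi_s(1/2)=\log2-\psi(\theta,0)$. The function $\psi(\cdot,0)$ is convex and real analytic. If it were affine, $\log(L_a+L_b)$ would have a quadratic cumulant generating function under $G_0$ and would be Gaussian. This is impossible for a nonconstant variable that is bounded below. So $\psi(\cdot,0)$ is strictly convex, and the proof of Lemma~\ref{lem:prop}(c) gives $\Phi_s(1/2)<\theta(\rho/2-C_0)$.

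We may assume $R_{\mathrm{Hy}}>0$. Let $(s,\mu)$ attain it. Since $R_{\mathrm{Hy}}<C_0$, $\mu$ charges both $1/2$ and $1$. At both points,
\[
\Phi_s+\omega I=\theta\rho/2,\qquad\text{where }\omega=\frac{\theta\rho/2-\Phi_s(1/2)}{C_0}>\theta .
\]
At $p=1-\eta$, Lemma~\ref{lem:prop}(a) gives $\Phi_s(p)\ge\theta\rho/2-2\theta\rho\eta$, and $I'(1)=-2\rho$ gives $I(p)=2\rho\eta+o(\eta)$. For small $\eta>0$, therefore, $\Phi_s(p)+\omega I(p)>\theta\rho/2$ and $\Phi_s(1/2)\le\Phi_s(p)\le\Phi_s(1)$. Move a small mass from the two atoms to $p$, in proportions that preserve $\mu[\Phi_s]$. This strictly increases $\mu[I]$, so $R_{\mathrm{Hy}}<C$.

\end{document}
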